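\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ttt}{^{(t)}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Adaptive Dual Free SDCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the linear convergence
theorem of He, Tappenden and Tak\'a\v{c} for adaptive dual free Stochastic Dual
Coordinate Ascent (adfSDCA), with the same hypotheses and constants. The proof
rests on two observations. First, all the steps available at a given iterate have
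the same length in the norm defined by the potential function, so completing one
square gives the expected progress exactly. Second, each dual residue lies between
two explicit numbers, which shows that affine losses are the worst case. At no extra
cost the argument halves the condition number term in the complexity bound, and it
covers every value of the step size parameter for which the method always converges.
A few more lines treat nonconvex losses and mini-batches.

\medskip
\noindent{\bf Keywords:} SDCA, Dual Free, Adaptive Sampling, Linear Convergence,
Mini-batch
\end{abstract}

\section{Introduction}

This work concerns $\ell_2$-regularized Empirical Risk Minimization with linear
predictors. The data are vectors $x_1,\dots,x_n\in\R^d$, losses
$\phi_1,\dots,\phi_n:\R\to\R$ and a number $\lambda>0$, and the task is to solve
\begin{equation}\label{P}\tag{P}
\min_{w\in\R^d} P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\norm{w}^2 .
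\end{equation}

Stochastic Dual Coordinate Ascent (SDCA) maximizes the dual of \eqref{P} along one
random coordinate at a time; see \cite{SZ13}, and \cite{FL26} for a recent
exposition. \cite{CQR15} let its sampling probabilities depend on the current dual
residue. A dual free variant, which needs only the derivatives $\phi_i'$, was
introduced by \cite{S15} and extended to fixed non-uniform samplings by \cite{CR15}
and \cite{S16}. The adfSDCA algorithm of \cite{HT15} and \cite{HTT18} is both dual
free and adaptive. Its main guarantee, Theorem~1 of \cite{HTT18}, is our subject.

The proof of that theorem follows the scheme of \cite{S15}, as do the proofs in
\cite{CR15} and \cite{S16}. One derives separate recursions for the dual and the
primal error, identifies the mean primal step with a multiple of $\nabla P$, and
bounds differences of loss derivatives by the objective gap through a self-bounding
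lemma. The recursions are then added, and the gap is cancelled by the convexity of
$P$. In \cite{HTT18} these steps occupy Lemmas~4, 5 and~1.

The work closest to ours in spirit is \cite{HSR17}. For uniform sampling, they write
the potential as a quadratic form in the dual variables alone and describe the losses
by sector conditions instead of function values. We use both ideas. They certify a
rate by deriving a large linear matrix inequality, reducing it by the symmetry of
uniform sampling to two coupled $2\times2$ inequalities, and solving these. Their
result does not cover adaptive probabilities or step sizes.

\medskip
{\bf Notation and Assumptions.}
Let $[n]=\{1,\dots,n\}$, let $X\in\R^{n\times d}$ have rows $x_i^T$, and put
$v_i=\norm{x_i}^2$ and $Q=\frac1n\sum_i v_i$. Every $\phi_i'$ is
$\tilde L$-Lipschitz, where $\tilde L>0$. The gradient of
$w\mapsto\phi_i(x_i^Tw)$ is $L_i$-Lipschitz, and $L=\max_iL_i$. The average loss
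$w\mapsto\frac1n\sum_i\phi_i(x_i^Tw)$ is always assumed convex, so $P$ has a unique
minimizer $w^*$. We set $\alpha_i^*=-\phi_i'(x_i^Tw^*)$.

\subsection{Contributions}

{\bf A shorter proof.}
We obtain the theorem from one identity (Lemma~\ref{lem:identity}) and one comparison
of real numbers (Lemma~\ref{lem:compare}). There is no pair of recursions, no
self-bounding lemma, no objective gap to introduce and cancel, and no matrix
inequality to solve. The function $P$ appears only through $\nabla P(w^*)=0$ and in
the last step, where a distance is converted into an objective gap. The complete
proof is in Sections~\ref{app:prelim}--\ref{app:main}.

{\bf A sharp parameter range.}
The method has a parameter $\gamma$, which \cite{HTT18} set to $\lambda\tilde L$. Our
proof works for all $\gamma\ge\lambda\tilde L/2$, and below this value the method can
diverge. For uniform sampling, a corresponding factor of two already appears in
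\citet[Corollary~5]{HSR17}.

{\bf Nonconvex losses and mini-batches.}
Lemma~\ref{lem:identity} concerns only the sampling, and Lemma~\ref{lem:compare} only
the losses. Each of the two extensions changes just one of them.

\subsection{Outline}
Section~\ref{sec:alg} recalls the algorithm and rewrites it in terms of a single
matrix. Section~\ref{sec:conv} states the convergence results, first for convex
losses and then for losses that are convex on average. Section~\ref{sec:mini} deals
with mini-batches. All proofs are collected in the appendix.

\section{The Adaptive Dual Free SDCA Algorithm}\label{sec:alg}

The method stores a vector $\alpha\ttt\in\R^n$ together with the predictor
\begin{equation}\label{eq:map}
w\ttt=\tfrac1{\lambda n}X^T\alpha\ttt .
\end{equation}

\begin{definition}[Dual residue, \cite{CQR15}]
The dual residue at iteration $t$ is the vector $\kappa\ttt\in\R^n$ with entries
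$\kappa_i\ttt=\alpha_i\ttt+\phi_i'(x_i^Tw\ttt)$.
\end{definition}

Given $\gamma>0$, the probabilities and the step size of \cite{HTT18} are
\begin{equation}\label{eq:ptheta}
p_i\ttt=\frac{\sqrt{v_i\gamma+n\lambda^2}\,|\kappa_i\ttt|}
{\sum_j\sqrt{v_j\gamma+n\lambda^2}\,|\kappa_j\ttt|},
\qquad
\theta\ttt=\frac{n\lambda^2\norm{\kappa\ttt}^2}
{\big(\sum_j\sqrt{v_j\gamma+n\lambda^2}\,|\kappa_j\ttt|\big)^2},
\end{equation}
and their potential function and rate are
\begin{equation}\label{eq:D}
D\ttt=\tfrac1n\norm{\alpha\ttt-\alpha^*}^2+\gamma\norm{w\ttt-w^*}^2,
\qquad
\theta^*=\frac{n\lambda^2}{\sum_i(v_i\gamma+n\lambda^2)} .
\end{equation}
The formulas \eqref{eq:ptheta} are undefined when $\kappa\ttt=0$. In that case no
step is taken, and we put $\theta\ttt=\theta^*$.

\begin{algorithm}[ht]
\caption{adfSDCA \citep{HTT18}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\gamma>0$ and $\alpha^{(0)}\in\R^n$; define $w^{(0)}$ by
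\eqref{eq:map}
\FOR{$t=0,1,2,\dots$}
\STATE Compute $\kappa\ttt$, and then $p\ttt$ and $\theta\ttt$ from \eqref{eq:ptheta}
\STATE Draw $i\in[n]$ with probability $p_i\ttt$
\STATE $\alpha^{(t+1)}=\alpha\ttt-\theta\ttt(p_i\ttt)^{-1}\kappa_i\ttt e_i$
\STATE $w^{(t+1)}=w\ttt-\theta\ttt(n\lambda p_i\ttt)^{-1}\kappa_i\ttt x_i$,
which preserves \eqref{eq:map}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive dual free SDCA in terms of one matrix}

When a single iteration is under discussion we omit the superscript $(t)$. Define
\[
a=\alpha-\alpha^*,\qquad H=I+\frac{\gamma}{n\lambda^2}XX^T,\qquad
\sigma=\sum_{j=1}^n\sqrt{H_{jj}}\,|\kappa_j| .
\]
Since $H_{ii}=(v_i\gamma+n\lambda^2)/(n\lambda^2)$, the quantities above read
\begin{equation}\label{eq:Hform}
p_i=\frac{\sqrt{H_{ii}}\,|\kappa_i|}{\sigma},\qquad
\theta=\frac{\norm\kappa^2}{\sigma^2},\qquad
\frac1{\theta^*}=\tr H=n+\frac{\gamma Q}{\lambda^2}.
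\end{equation}
Thus $\sqrt{H_{ii}}\,|\kappa_i|/p_i$ is the same for every coordinate that can be
drawn. In other words, the draw decides the direction of the step $h$, but not its
length $\sqrt{h^THh}$.

\section{Convergence Analysis}\label{sec:conv}

The expected progress of one iteration has an exact formula.

\begin{lemma}\label{lem:identity}
At every iteration of Algorithm~\ref{alg} we have $\theta\ge\theta^*$ and
\begin{equation}\label{eq:identity}
\E[D^{(t+1)}\mid\alpha\ttt]
=D+\frac{\theta}{n}\Big(\norm{Ha-\kappa}^2-\norm{Ha}^2\Big).
\end{equation}
\end{lemma}

It remains to see how far $\kappa$ can be from $Ha$.

\subsection{Case I: Convex losses}

If the losses are affine then $\kappa=a$. If they are convex and
$\gamma=\lambda\tilde L$, then each $\kappa_i$ lies between $a_i$ and $(Ha)_i$, so
curvature can only bring $\kappa$ closer to $Ha$. With a smaller $\gamma$ the residue
may overshoot $(Ha)_i$, but up to a factor of two this does no harm.

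\begin{lemma}\label{lem:compare}
If every $\phi_i$ is convex and $\gamma\ge\lambda\tilde L/2$, then
$\norm{Ha-\kappa}\le\norm{Ha-a}$.
\end{lemma}

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let every $\phi_i$ be convex and $\tilde L$-smooth, and let
$\gamma\ge\lambda\tilde L/2$. Then for all $t\ge0$ Algorithm~\ref{alg} satisfies
$\theta\ttt\ge\theta^*$ and
\begin{equation}\label{eq:contract}
\E[D^{(t+1)}\mid\alpha\ttt]\le(1-\theta\ttt)D\ttt\le(1-\theta^*)D\ttt .
\end{equation}
Consequently, for $\epsilon>0$ we have $\E[P(w^{(T)})-P(w^*)]\le\epsilon$ as soon as
\begin{equation}\label{eq:T}
T\ge\Big(n+\frac{\gamma Q}{\lambda^2}\Big)
\log\Big(\frac{(\lambda+L)D^{(0)}}{2\gamma\epsilon}\Big).
\end{equation}
\end{theorem}

For $\gamma=\lambda\tilde L$ this contains Theorem~1 of \cite{HTT18}: condition
\eqref{eq:T} becomes
\[
T\ge\Big(n+\frac{\tilde LQ}{\lambda}\Big)
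\log\Big(\frac{(\lambda+L)D^{(0)}}{2\lambda\tilde L\epsilon}\Big),
\]
which is exactly their bound. For $\gamma=\lambda\tilde L/2$ the leading factor drops
to $n+\tilde LQ/(2\lambda)$, while the argument of the logarithm at most doubles.

\begin{remark}
The range of $\gamma$ cannot be enlarged. Take $n=d=1$ and
$\phi_1(s)=\tilde Ls^2/2$, so that $\alpha^*=0$. Then
$\kappa=(1+\tilde Lv_1/\lambda)\alpha$ and $\theta=\lambda^2/(\lambda^2+\gamma v_1)$.
Each iteration therefore multiplies $\alpha$ by
$(\gamma-\lambda\tilde L)v_1/(\lambda^2+\gamma v_1)$. If $\gamma<\lambda\tilde L/2$
and $v_1>\lambda^2/(\lambda\tilde L-2\gamma)$, this factor is less than $-1$.
\end{remark}

\subsection{Case II: Losses that are convex on average}

Now only the average loss is assumed convex. Let $\ell_1,\dots,\ell_n$ satisfy
\begin{equation}\label{eq:ell}
|\phi_i'(x_i^Tw)-\phi_i'(x_i^Tw^*)|\le\ell_i\norm{w-w^*}
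\qquad\text{for all }w\in\R^d .
\end{equation}
One may always take $\ell_i=\tilde L\norm{x_i}$.

\begin{theorem}\label{thm:avg}
If the average loss is convex and $\gamma\ge\frac1n\sum_i\ell_i^2$, then all the
conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{remark}
This contains Theorem~2 of \cite{HTT18} when the constants in their choice
$\gamma=\frac1n\sum_iL_i^2$ are read as in \eqref{eq:ell}, which is how their proof
uses them. They cannot be read as Lipschitz constants of the gradients in $w$. To see
this, take $n=2$, $d=1$, $\lambda=1$, $x_1=x_2=\frac12$ and
$\phi_1(s)=-\phi_2(s)=2s^2$. That reading gives $\gamma=1$ and $\theta^*=\frac49$.
From $\alpha^{(0)}=(1,1)$ we get $\kappa^{(0)}=(2,0)$ and
$\alpha^{(1)}=(-\frac79,1)$, so
$D^{(1)}=\frac{29}{36}>\frac{25}{36}=(1-\theta^*)D^{(0)}$.
\end{remark}

\section{Mini-batch adfSDCA}\label{sec:mini}

Fix a batch size $b\in[n]$. Let $\omega$ be the largest number of nonzero entries in
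a column of $X$, and put $v_i'=\min\{b,\omega\}v_i$ and $Q'=\frac1n\sum_iv_i'$.
Define $p$, $\theta$ and $\theta^*$ by \eqref{eq:ptheta} and \eqref{eq:D} with $v_i'$
in place of $v_i$, and then multiply $\theta$ and $\theta^*$ by $b$. The mini-batch
method draws a set $S$ of $b$ coordinates with $\mathbf{P}(i\in S)=bp_i$, sets
\[
\alpha^{(t+1)}=\alpha-\sum_{i\in S}\frac{\theta\kappa_i}{bp_i}e_i ,
\]
and maintains \eqref{eq:map}. As in \cite{HTT18}, the method presupposes that such a
sampling exists, which requires $bp_i\le1$ for all $i$.

\begin{theorem}\label{thm:mini}
Assume the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:avg}, and
assume that the sampling above exists at every iteration with $\kappa\ttt\ne0$. Then
the mini-batch method satisfies \eqref{eq:contract}, and
$\E[P(w^{(T)})-P(w^*)]\le\epsilon$ as soon as
\[
T\ge\frac1b\Big(n+\frac{\gamma Q'}{\lambda^2}\Big)
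\log\Big(\frac{(\lambda+L)D^{(0)}}{2\gamma\epsilon}\Big).
\]
\end{theorem}

This is the counterpart of Theorems~4 and~5 of \cite{HTT18}, with nonzeros counted
per feature rather than per example. The weights $v_i'$ come from the theory of
expected separable overapproximation \citep{QR16}. The one inequality we need about
them is proved directly.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

The condition $\nabla P(w^*)=0$ says that $w^*=\frac1{\lambda n}X^T\alpha^*$, so
$w-w^*=\frac1{\lambda n}X^Ta$ by \eqref{eq:map}. Put $z=X(w-w^*)$. The definitions of
$H$ and $\kappa$ then give
\begin{equation}\label{eq:basic}
a^THa=nD,\qquad Ha=a+\tfrac\gamma\lambda z,\qquad
\kappa_i=a_i+\phi_i'(x_i^Tw)-\phi_i'(x_i^Tw^*).
\end{equation}

\subsection{Proof of Lemmas~\ref{lem:identity} and~\ref{lem:compare}}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Both claims are trivial if $\kappa=0$, so let $\kappa\neq0$. By Cauchy--Schwarz,
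$\sigma^2\le\norm\kappa^2\tr H$, which by \eqref{eq:Hform} is $\theta\ge\theta^*$.
The iteration replaces $a$ by $a-h$, where $h=(\theta\kappa_i/p_i)e_i$ with
probability $p_i$. Hence $\E[h\mid\alpha\ttt]=\theta\kappa$, and by \eqref{eq:Hform}
every outcome has $h^THh=\theta^2\sigma^2=\theta\norm\kappa^2$. Expanding
$nD^{(t+1)}=(a-h)^TH(a-h)$ gives
\[
n\,\E[D^{(t+1)}\mid\alpha\ttt]
=nD-2\theta\kappa^THa+\theta\norm\kappa^2
=nD+\theta\big(\norm{Ha-\kappa}^2-\norm{Ha}^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Since $\phi_i'$ is nondecreasing and $\tilde L$-Lipschitz, \eqref{eq:basic} gives
$\kappa_i=a_i+s_iz_i$ for some $s_i$ with $0\le s_i\le\tilde L\le2\gamma/\lambda$.
So for every $i$,
\[
|(Ha-\kappa)_i|=\big|\tfrac\gamma\lambda-s_i\big|\,|z_i|
\le\tfrac\gamma\lambda|z_i|=|(Ha-a)_i| .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

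\begin{proof}
By Lemma~\ref{lem:compare}, \eqref{eq:basic} and $\norm a^2\le nD$,
\begin{equation}\label{eq:bracket}
\norm{Ha-\kappa}^2-\norm{Ha}^2\le\norm{Ha-a}^2-\norm{Ha}^2
=\norm a^2-2nD\le-nD .
\end{equation}
Lemma~\ref{lem:identity} now gives \eqref{eq:contract}. As $\theta^*\le1$, it follows
that $\E[D^{(T)}]\le(1-\theta^*)^TD^{(0)}\le e^{-\theta^*T}D^{(0)}$. Finally,
$\nabla P$ is $(\lambda+L)$-Lipschitz and vanishes at $w^*$, so
\[
\E[P(w^{(T)})-P(w^*)]\le\frac{\lambda+L}2\,\E\norm{w^{(T)}-w^*}^2
\le\frac{\lambda+L}{2\gamma}\,e^{-\theta^*T}D^{(0)} .
\]
Since $1/\theta^*=n+\gamma Q/\lambda^2$, condition \eqref{eq:T} makes this at most
$\epsilon$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:avg} and~\ref{thm:mini}}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Put $g=\kappa-a$ and let $f$ be the average loss. By \eqref{eq:basic} and the
convexity of $f$, we have $g^Tz=n(\nabla f(w)-\nabla f(w^*))^T(w-w^*)\ge0$. By
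\eqref{eq:ell}, $\norm g^2\le n\gamma\norm{w-w^*}^2=nD-\norm a^2$. Hence
\[
\norm{Ha-\kappa}^2=\norm{\tfrac\gamma\lambda z-g}^2
\le\norm{Ha-a}^2+nD-\norm a^2=\norm{Ha}^2-nD .
\]
This is the conclusion of \eqref{eq:bracket}, and the rest of
Section~\ref{app:main} applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mini}]
We check Lemma~\ref{lem:identity} for the new step, assuming again that
$\kappa\ne0$. Put $c_i=1+\gamma v_i'/(n\lambda^2)$ and redefine
$\sigma=\sum_j\sqrt{c_j}\,|\kappa_j|$. Then $p_i=\sqrt{c_i}\,|\kappa_i|/\sigma$, and
$\theta=b\norm\kappa^2/\sigma^2\ge b/\sum_ic_i=\theta^*$ by Cauchy--Schwarz.

The step $h=\sum_{i\in S}\theta\kappa_i(bp_i)^{-1}e_i$ has mean $\theta\kappa$. Each
entry of $X^Th$ is a sum of at most $\min\{b,\omega\}$ nonzero terms, so
Cauchy--Schwarz gives $\norm{X^Th}^2\le\sum_iv_i'h_i^2$. Therefore
\[
h^THh\le\sum_{i\in S}c_ih_i^2=b\cdot\frac{\theta^2\sigma^2}{b^2}
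=\theta\norm\kappa^2 ,
\]
and \eqref{eq:identity} holds with $\le$ in place of $=$. The bound
$\norm{Ha-\kappa}^2-\norm{Ha}^2\le-nD$ does not involve the sampling. We conclude as
in Section~\ref{app:main}, now with $1/\theta^*=(n+\gamma Q'/\lambda^2)/b$.
\end{proof}

\end{document}
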